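# Tensor Decompositions with Arbitrary Zero Patterns: An Exact Generic Condition for Identification from the Column Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Sørensen and Comon showed that $P$ banded matrix factors of a Canonical Polyadic Decomposition (CPD) are determined, up to column scaling, by the column space of their Khatri-Rao product when this product has a staircase form. We consider arbitrary patterns of prescribed zeros, the remaining entries being independent generic complex numbers. First, for every $P$, we give a necessary and sufficient counting condition under which the Khatri-Rao product has full column rank and is determined in this way among all products with the prescribed zeros. Second, for repeated, nested or unknown supports, we give a sufficient and a necessary condition for identification up to scaling and permutation. The two differ by one unit. Third, we determine when the Kronecker structure can be ignored in the computation of the factors. In a family of cyclic band patterns with two $I\times R$ factors, the exact bound is $R\le I^2-2I+3$, whereas the staircase condition requires $R\le 2I$.

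*Keywords:* Canonical polyadic decomposition, Khatri-Rao product, banded matrices, zero patterns, generic uniqueness, Hall's condition, trisecant lemma.

## 1. Introduction

Matrix factors with zeros in known places occur in tensor methods for blind identification and equalization of convolutive systems, where the zeros reflect the filter lengths; see [14] and its references. Proposition 3.1 of Sørensen and Comon [14] identifies $P$ such factors from the column space of their Khatri-Rao product. It assumes a *staircase form*: after permuting rows and columns, both the first and the last non-zero position increase strictly from one column to the next. This condition is only sufficient, and its proof does not use the fact that the columns are rank-1 tensors. Non-banded factors, and the effect of discarding the Kronecker structure in the computation, are left open in [14].

The role of the rank-1 tensors in this column space goes back to Jiang and Sidiropoulos [6]. For generic factors without zeros, the sharp bound on the rank follows from the generalized trisecant lemma [3, Proposition 2.6]; see [2, Section 8], and [13] for the real case. Domanov and De Lathauwer [4] treat columns drawn from one common parametrized family. These results do not apply when each column has its own support. The trisecant lemmas of [7] allow different varieties, but concern lines. The deterministic condition of Lovitz and Petrov [10] allows zeros, but for an $I_1\times I_2\times R$ tensor of rank $R\ge2$ it requires $R\le I_1+I_2-2$. The closest work on sparse factors is that of Anandkumar, Hsu, Janzamin and Kakade [1]. They give sufficient conditions, based on expansion and Kruskal rank, for the columns of a Khatri-Rao power to be the sparsest rank-1 vectors in its column space.

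In this paper we characterize the zero patterns for which the conclusion of [14, Proposition 3.1] holds generically. The main result is proposition 3.6. It holds for every $P$, covers every staircase pattern, and gives global uniqueness. Proposition 3.7 extends the method to repeated, nested and unknown supports, and contains the known bound for factors without zeros. Unlike the result of [14], both are generic statements. They require independent free entries, so Toeplitz and Hankel factors are not covered. Their necessity parts concern identification from the column space as defined in subsection 2.1, which is a stronger requirement than essential uniqueness of the CPD.

Section 2 fixes the notation. Section 3 contains the uniqueness results, and section 4 their consequences for computation. Examples are given in section 5, and section 6 concludes.

## 2. Notation

We write $\otimes$, $\odot$ and $\circ$ for the Kronecker, Khatri-Rao and outer products, $\mathrm{Col}(\cdot)$ for the column space, and $[n]=\{1,\dots,n\}$. The elements of $\mathbb I=[I_1]\times\cdots\times[I_P]$ are called *positions*. Vectors of length $I_1\cdots I_P$ are viewed as functions on $\mathbb I$ and are multiplied entrywise. For $E\subseteq\mathbb I$ and a field $\mathbb F$, let $1_E$ be the indicator of $E$ and let $\mathbb F^E$ be the space of vectors supported in $E$. A *unit vector* is the indicator of one position. A vector is *rank-1* if it is a non-zero product $\mathbf u^{(1)}\otimes\cdots\otimes\mathbf u^{(P)}$.

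A *box* is a non-empty product $B=S^{(1)}\times\cdots\times S^{(P)}\subseteq\mathbb I$. Its *sides* $S^{(n)}$ need not be intervals. The rank-1 vectors supported in $B$ form a cone of dimension

$$d(B)=1+\sum_{n=1}^P\left(|S^{(n)}|-1\right).$$

A box is a *fibre* if at most one side has more than one element. It has *shape* $2\times m$ if exactly two sides have more than one element and one of these has two.

For any $E\subseteq\mathbb I$, let $d(E)$ be the largest value of $d$ on a box contained in $E$, with $d(\emptyset)=0$. Unless a box is a single position, any given position can be avoided by deleting one element from one side. Hence

$$d(E\setminus E')\ge d(E)-|E'|. \tag{1}$$

A *slice* is a set $\{i\in\mathbb I: i_n=j\}$. Let $L$ be the span of the indicators of the slices, that is, the space of functions $f_1(i_1)+\cdots+f_P(i_P)$. It contains the constants and separates positions. Put $\mathrm{rk}(E)=\dim L|_E$, so that $\mathrm{rk}(B)=d(B)$ for a box. We call $E$ *redundant* if $\mathrm{rk}(E)<|E|$. A box is redundant exactly when it is not a fibre.

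A family $(C_t)_{t\in M}$ of non-empty subsets of $\mathbb I$ is *decoupled* if the restriction map

$$L\longrightarrow\bigoplus_{t\in M}\left(L|_{C_t}\big/\text{constants}\right) \tag{2}$$

is onto. These notions depend only on ranks of rational matrices, so they agree over all fields of characteristic zero.

### 2.1. CPD with Prescribed Zeros

Let $\mathcal T=\sum_{r=1}^R\mathbf a_r^{(1)}\circ\cdots\circ\mathbf a_r^{(N)}$ have matrix factors $\mathbf A^{(n)}\in\mathbb C^{I_n\times R}$. For $P<N$ we use the matrix representation

$$\mathbf T^{[P]}=\mathbf X\mathbf Z^T,\qquad \mathbf X=\mathbf A^{(1)}\odot\cdots\odot\mathbf A^{(P)},\qquad \mathbf Z=\mathbf A^{(P+1)}\odot\cdots\odot\mathbf A^{(N)}.$$

If $\mathbf Z$ has full column rank, then $\mathrm{Col}(\mathbf T^{[P]})=\mathrm{Col}(\mathbf X)$.

A *pattern* consists of non-empty sets $S_r^{(n)}\subseteq[I_n]$ for $n\in[P]$ and $r\in[R]$. The entries of $\mathbf a_r^{(n)}$ outside $S_r^{(n)}$ are zero and the others are *free*. Thus column $\mathbf x_r$ of $\mathbf X$ is supported in the box $B_r=S_r^{(1)}\times\cdots\times S_r^{(P)}$. For $K\subseteq[R]$ put

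$$B_K=\bigcup_{t\in K}B_t,\qquad s(K)=|B_K|-|K|,\qquad W_K=\mathrm{span}\{\mathbf x_t:t\in K\}.$$

A property holds *generically* if it holds for all complex values of the free entries outside the zero set of a non-zero polynomial. It then also holds for almost all real values.

We call the pattern *identifying* if, generically, $\mathbf X$ has full column rank and every Khatri-Rao product $\widehat{\mathbf X}$ with the same prescribed zeros and no zero column satisfies

$$\mathrm{Col}(\widehat{\mathbf X})\subseteq\mathrm{Col}(\mathbf X)\iff\widehat{\mathbf X}=\mathbf X\boldsymbol\Delta\ \text{ for a nonsingular diagonal }\boldsymbol\Delta. \tag{3}$$

This is the conclusion of [14, Proposition 3.1], where we allow free entries of $\widehat{\mathbf X}$ to vanish, as the algorithms of [14] do. Equivalently, for each $r$, every rank-1 vector of $\mathrm{Col}(\mathbf X)$ supported in $B_r$ is a multiple of $\mathbf x_r$.

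To prove generic statements we treat the free entries as indeterminates and work in the algebraic closure $\Omega$ of the field they generate over $\mathbb C$. By quantifier elimination for algebraically closed fields, each property considered below is a Boolean combination of polynomial equations in the free entries. It therefore holds generically if it holds over $\Omega$, and fails generically otherwise.

## 3. Uniqueness of CPDs with Patterned Matrix Factors

Subsection 3.1 relates rank-1 vectors in $\mathrm{Col}(\mathbf X)$ to sets $K$ for which $s(K)$ is small. Subsections 3.2 and 3.3 derive the uniqueness results. All proofs in this section are over $\Omega$, except that of lemma 3.3.

### 3.1. Rank-1 Vectors in the Column Space

The first lemma is a standard form of the theorems of Hall and Rado [12].

**Lemma 3.1.** *Let $E\subseteq\mathbb I$.*

*(i) Let $U$ be spanned by vectors whose entries are polynomials in the free entries of columns other than $t$. If $1_E\mathbf x_t\in U$, then $\Omega^{B_t\cap E}\subseteq U$.*

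*(ii) The vectors $1_E\mathbf x_t$, $t\in J$, are linearly independent if and only if $|B_K\cap E|\ge|K|$ for all $K\subseteq J$.*

**Proof.** (i) The space $U$ is defined by linear forms over the field generated by the free entries of the other columns. The non-zero entries of $1_E\mathbf x_t$ are distinct monomials, which are linearly independent over that field. So each form has zero coefficients on $B_t\cap E$.

(ii) Necessity is clear. If $K$ indexes a minimal dependent subfamily, then by (i) its span is $\Omega^{B_K\cap E}$. Hence $|B_K\cap E|=|K|-1$. ∎

The next lemma describes any linear combination of columns that is again rank-1. Differentiating such a relation is the classical idea behind Terracini's lemma and the study of contact loci [3]. The stabilizer algebra in step 3 is borrowed from Kneser-type theorems for entrywise products [11].

**Lemma 3.2.** *Let $\mathbf y=\sum_{t\in J}c_t\mathbf x_t$, with all $c_t\neq0$, be rank-1 with support $B$. There is a partition $B_J=C\cup D$, whose parts may be empty, such that the following hold with $C_t=B_t\cap C$ and $M=\{t\in J:C_t\ne\emptyset\}$:*

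*(i) $C\subseteq B$, and $C_t$ is redundant for every $t\in M$;*

*(ii) the family $(C_t)_{t\in M}$ is decoupled;*

*(iii) $|D|+\sum_{t\in M}\mathrm{rk}(C_t)\le d(B)+|J|-1$.*

**Proof.** Put $W=W_J$ and $H=\sum_{t\in J}L\mathbf x_t\subseteq\Omega^{B_J}$. Note that $\lambda W\subseteq H$ for every $\lambda\in L$. Let $D$ be the set of positions whose unit vector lies in $H$, and let $C=B_J\setminus D$.

*Step 1: first derivatives.* Take any family $(\rho_t)_{t\in J}$ in $L$ and write $\rho_t(i)=\sum_nf_{t,n}(i_n)$. Define a $\mathbb C$-derivation on the free entries by $\partial a^{(n)}_{jt}=f_{t,n}(j)\,a^{(n)}_{jt}$ for $t\in J$, and by zero for the other columns. In characteristic zero it extends to $\Omega$, and $\partial\mathbf x_t=\rho_t\mathbf x_t$.

Write $\mathbf y=\mathbf u^{(1)}\otimes\cdots\otimes\mathbf u^{(P)}$. Then $\partial\mathbf y=\sigma\mathbf y$, where $\sigma(i)=\sum_n\partial u^{(n)}_{i_n}/u^{(n)}_{i_n}$ and terms with zero denominator are omitted. We say that $\sigma\in L$ is *associated* with $(\rho_t)$. Differentiating the expression for $\mathbf y$ gives

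$$\sigma\mathbf y-\sum_{t\in J}c_t\rho_t\mathbf x_t\in W. \tag{4}$$

As the family is arbitrary, $H\subseteq L\mathbf y+W$. The reverse inclusion holds because $\mathbf y\in W$. Since $\mathbf y$ lies in both summands,

$$H=L\mathbf y+W,\qquad\dim H\le d(B)+|J|-1. \tag{5}$$

*Step 2: second derivatives.* If $\sigma$ is associated with $(\rho_t)$, then

$$(\sigma-\rho_t)L\mathbf x_t\subseteq H\quad\text{for all }t\in J. \tag{6}$$

Indeed, let $\tau$ be the indicator of a slice. By (5), $\tau\mathbf x_t=\lambda\mathbf y+\mathbf w$ with $\lambda\in L$ and $\mathbf w\in W$. Apply $\partial$ to this identity and subtract $\sigma$ times the identity. We get

$$(\rho_t-\sigma)\tau\mathbf x_t=(\partial\lambda)\mathbf y+\partial\mathbf w-\sigma\mathbf w.$$

All three terms lie in $H$, because $\partial L\subseteq L$ and $\partial W\subseteq H$.

*Step 3: blocks.* The set $\mathfrak A=\{f\in\Omega^{\mathbb I}:fH\subseteq H\}$ is a unital subalgebra of $\Omega^{\mathbb I}$. It therefore consists of the functions that are constant on the blocks of some partition of $\mathbb I$. Each position outside $C$ is a block by itself, so $C$ is a union of blocks. For a block $\chi\subseteq C$, an index $t\in J$, a function $\rho\in L$ and scalars $\mu_u$, we claim that

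$$1_\chi\Big(\rho\mathbf x_t+\sum_{u\in J\setminus\{t\}}\mu_u\mathbf x_u\Big)=\mathbf 0\ \Longrightarrow\ 1_\chi\rho\mathbf x_t=\mathbf 0. \tag{7}$$

Otherwise $\mu_u1_\chi\mathbf x_u\ne\mathbf 0$ for some $u\neq t$. Then $1_\chi\mathbf x_u$ lies in the span of $1_\chi L\mathbf x_t$ and the vectors $1_\chi\mathbf x_v$, $v\in J\setminus\{t,u\}$. This span is contained in $1_\chi H\subseteq H$. By lemma 3.1(i), $H$ contains the unit vector of a position in $C$, which is impossible.

*Step 4: a direct sum.* We claim that

$$\sum_{t\in J}c_t\rho_t\mathbf x_t=0\text{ on }C\ \Longrightarrow\ \rho_t=0\text{ on }C_t\text{ for all }t\in J. \tag{8}$$

Let $\sigma$ be associated with such a family. By (4), $\sigma\mathbf y\in W+\Omega^D$, so $\sigma L\mathbf y\subseteq H$. Since also $\sigma W\subseteq H$, equation (5) gives $\sigma\in\mathfrak A$. By (6), $\rho_tL\mathbf x_t\subseteq H$ for every $t$.

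Fix $t$, and let $\sigma'$ be associated with the family that equals $\rho_t$ at $t$ and zero elsewhere. By (6) and the inclusion just proved, $\sigma'L\mathbf x_u\subseteq H$ for every $u\in J$. So $\sigma'\in\mathfrak A$, and $\sigma'$ is constant on each block $\chi\subseteq C$. Equation (4) now gives $1_\chi\rho_t\mathbf x_t\in1_\chi W$. By (7), there is a scalar $\kappa_{t,\chi}$ with $1_\chi\rho_t\mathbf x_t=\kappa_{t,\chi}1_\chi\mathbf x_t$.

On $\chi$, the hypothesis of (8) becomes $\sum_tc_t\kappa_{t,\chi}1_\chi\mathbf x_t=\mathbf 0$. By (7) again, each term vanishes. This proves (8).

*Step 5: conclusion.* By (8), $H|_C$ is the direct sum of the spaces $(L\mathbf x_t)|_C$. Hence $\dim H=|D|+\sum_{t\in M}\mathrm{rk}(C_t)$, and (5) gives (iii).

For any family $(\rho_t)$, equation (4) can be written as $\sum_tc_t(\sigma-\rho_t-\mu_t)\mathbf x_t=\mathbf 0$ with scalars $\mu_t$. By (8), $\sigma-\rho_t$ is constant on $C_t$. This is (ii).

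If $C_t$ were not redundant for some $t\in M$, then $(L\mathbf x_t)|_C=\Omega^{C_t}$. As $\Omega^D\subseteq H$, we would get $\Omega^{C_t}\subseteq H$, contrary to the definition of $C$.

Finally, let $e\in B_t\setminus B$ with $t\in J$. Some slice contains $e$ and misses $B$. Its indicator $\tau$ satisfies $\sum_uc_u\tau\mathbf x_u=\mathbf 0$. By lemma 3.1(i), the unit vector of $e$ lies in $\tau W\subseteq H$. Thus $e\in D$, and (i) follows. ∎

The next lemma is combinatorial. It provides a large box that avoids the sets $C_t$.

**Lemma 3.3.** *Let $(C_t)_{t\in M}$ be a decoupled family of redundant subsets of a box $B$, with union $C$. Put*

$$g=d(B)-\sum_{t\in M}(\mathrm{rk}(C_t)-1).$$

*(i) If $C\neq B$, then $d(B\setminus C)\ge g$.*

*(ii) If $C=B$ and every $C_t$ is a box, then $|M|=1$.*

**Proof.** We work over $\mathbb R$.

(i) This is clear for $g\le1$. For $g\ge2$ we prove the inequality by induction on $|M|$, without assuming $C\ne B$. The case $M=\emptyset$ is trivial, so fix $p\in M$.

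Let $G$ be the space of functions in $L|_B$ that are constant on each $C_t$. Since (2) is onto, $\dim G=g$. The non-negative functions in $G$ form a pointed polyhedral cone that contains the constant $1$. So some extreme ray is spanned by a function $\phi$ that is positive on $C_p$.

Let $F\subseteq B$ be the zero set of $\phi$. If $f\in G$ vanishes on $F$, then $\phi\pm\varepsilon f\ge0$ for small $\varepsilon>0$, so $f$ is a multiple of $\phi$. As $g\ge2$, this shows that $F\ne\emptyset$. Being the set of minimizers on $B$ of a function in $L$, the set $F$ is a box.

Each $C_t$ is contained in $F$ or disjoint from it. Let $M_0$ and $M_1\ni p$ be the corresponding sets of indices, and put

$$m=d(B)-d(F),\qquad q=\sum_{t\in M_1}(\mathrm{rk}(C_t)-1).$$

For the box $F$ and the family $(C_t)_{t\in M_0}$, the parameter in the lemma equals $g-m+q$. If $m\le q$, the induction hypothesis finishes the proof. Assume therefore that $m>q$.

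Let $\tau_1,\dots,\tau_m$ be the indicators of the slices that meet $B$ but not $F$. Let $F_j$ be the box obtained from $F$ by adding the index of the $j$th slice to the corresponding side. On $F_j\setminus F$ we have $\tau_j=1$ and $\tau_l=0$ for $l\neq j$. In particular the $\tau_j$ are linearly independent on $B$.

Requiring a combination of the $\tau_j$ to be constant on each $C_t$, $t\in M_1$, imposes at most $q$ linear conditions. Every solution lies in $G$ and vanishes on $F$, so it is a multiple of $\phi$. Hence $m=q+1$.

If some $F_j\setminus F$ misses $C$, apply the induction hypothesis to $F_j$ and $(C_t)_{t\in M_0}$. The parameter is $g$, and we are done.

Otherwise choose $e_j\in(F_j\setminus F)\cap C$ for every $j$. These positions lie in sets $C_t$ with $t\in M_1$. Since $m>q$, one such $C_t$ contains $\mathrm{rk}(C_t)$ of them, say $e_j$ for $j\in\Lambda$. The $\tau_j$, $j\in\Lambda$, then restrict to a basis of $L|_{C_t}$, and

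$$f=\sum_{j\in\Lambda}f(e_j)\tau_j\quad\text{on }C_t,\text{ for all }f\in L.$$

Taking $f=1$ shows that each $e\in C_t$ satisfies $\tau_j(e)=1$ for exactly one $j\in\Lambda$. Then $f(e)=f(e_j)$ for all $f\in L$, so $e=e_j$. Thus $|C_t|=\mathrm{rk}(C_t)$, which contradicts redundancy.

(ii) Let $1+\beta_n$ and $1+\alpha_{t,n}$ be the sizes of the $n$th sides of $B$ and $C_t$, and let $k=|M|$. For boxes, the map (2) splits into one map for each mode. Its surjectivity gives $\beta_n\ge\sum_t\alpha_{t,n}$.

No $C_t$ is a fibre, so $\sum_{n\ne n'}\alpha_{t,n}\alpha_{u,n'}\ge2$ for each pair $t\ne u$. Expanding the product,

$$|B|\ge\prod_{n}\Big(1+\sum_t\alpha_{t,n}\Big)\ge1+\sum_t(|C_t|-1)+k(k-1)=\sum_t|C_t|+(k-1)^2.$$

Since the $C_t$ cover $B$, we get $k=1$. ∎

Together, the last two lemmas show that an additional rank-1 vector forces some set of columns to cover few positions.

**Lemma 3.4.** *Assume that $\mathbf X$ has full column rank. Let $\mathbf y\in\mathrm{Col}(\mathbf X)$ be rank-1 with support $B$, and not a multiple of a column. Then there is a non-empty $K\subseteq[R]$ such that either $s(K)<d(B\cap B_K)$, or $s(K)<d(B_p\cap B_K)$ for some $p\notin K$.*

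**Proof.** Write $\mathbf y=\sum_{t\in J}c_t\mathbf x_t$ with all $c_t\ne0$ and $|J|\ge2$. Apply lemma 3.2, define $g$ as in lemma 3.3, and put $K=J\setminus M$. Then $B_K\subseteq D$, and lemma 3.2(iii) reads $|D|-|K|<g$. Hence

$$s(K)<g-|D\setminus B_K|. \tag{9}$$

Suppose that $C\ne B$. Lemma 3.3(i) gives $d(B\cap D)\ge g$. By (1) and (9), $d(B\cap B_K)>s(K)$. This also shows that $K\ne\emptyset$.

Suppose that $C=B$. The sets $C_t=B_t\cap B$, $t\in M$, are then boxes. By lemma 3.3(ii), $M=\{p\}$ and $B\subseteq B_p$. So $g=1$, the set $K=J\setminus\{p\}$ is non-empty, and $s(K)\le0$ by (9). The vector

$$\sum_{t\in K}c_t\mathbf x_t=\mathbf y-c_p\mathbf x_p$$

is non-zero and supported in $B_K\cap B_p$. Hence $d(B_p\cap B_K)\ge1>s(K)$. ∎

For the converse we use classical facts from [5]. The rank-1 vectors supported in a box $F$ with sides of sizes $1+\beta_n$ form a smooth Segre variety $\Sigma_F\subseteq\mathbb P(\Omega^F)$. It has dimension $d(F)-1$ and degree $(\sum_n\beta_n)!/\prod_n\beta_n!$. The degree is $1$ only for fibres. By the classification of varieties of minimal degree [5, Theorem 19.9], the degree is at most $|F|-d(F)+1$ only for fibres and boxes of shape $2\times m$.

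**Lemma 3.5.** *Assume that $\mathbf X$ has full column rank. Let $F\subseteq B_K$ be a box with $s(K)<d(F)$, and put $K_0=\{t\in K:B_t\subseteq F\}$. Suppose that every rank-1 vector of $W_K$ supported in $F$ is a multiple of a column. Then $s(K)=d(F)-1$ and $K_0\ne\emptyset$. If moreover $B_t=F$ for all $t\in K_0$, then*

$$\deg\Sigma_F=|K_0|\le|F|-d(F)+1.$$

**Proof.** The space $U=W_K\cap\Omega^F$ has codimension at most $s(K)\le\dim\Sigma_F$ in $\Omega^F$. So $\mathbb P(U)$ meets $\Sigma_F$, and the intersection is infinite unless this codimension equals $\dim\Sigma_F$. By hypothesis the intersection consists of the points $[\mathbf x_t]$, $t\in K_0$. Hence $K_0\ne\emptyset$, $s(K)=d(F)-1$ and $|K_0|\le\dim U=|F|-d(F)+1$.

Let $t\in K_0$ with $B_t=F$. The projection of $\Sigma_F$ from $W_{K\setminus\{t\}}$ is defined over the field generated by the free entries of the other columns. The point $[\mathbf x_t]$ is a generic point of $\Sigma_F$ over that field, and it is isolated in its preimage. So the projection is generically finite, and in characteristic zero its differential at $[\mathbf x_t]$ is injective. Thus $\mathbb P(U)$ meets $\Sigma_F$ transversally at $[\mathbf x_t]$. If this holds for all $t\in K_0$, Bézout's theorem gives $|K_0|=\deg\Sigma_F$. ∎

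### 3.2. Identification up to Scaling

We can now prove the main result.

**Proposition 3.6.** *Let $P\ge1$. A pattern with boxes $B_1,\dots,B_R$ is identifying if and only if both of the following hold:*

*(a) $B_t\not\subseteq B_r$ whenever $t\ne r$;*

*(b) for every $r\in[R]$ and every non-empty $K\subseteq[R]$, except when $B_r$ is a fibre and $r\in K$,*

$$\Big|\bigcup_{t\in K}B_t\Big|\ \ge\ |K|+d\Big(B_r\cap\bigcup_{t\in K}B_t\Big). \tag{10}$$

**Proof.** Assume (a) and (b). Let $r\in K$ and $K'=K\setminus\{r\}$. By (10) for $K'$, which is trivial if $K'=\emptyset$, and by (1),

$$s(K)=s(K')+|B_r\setminus B_{K'}|-1\ge d(B_r)-1\ge0.$$

So $\mathbf X$ has full column rank by lemma 3.1(ii). Let $\mathbf y\in\mathrm{Col}(\mathbf X)$ be rank-1 and supported in $B_r$.

Suppose that $B_r$ is a fibre. Then $d(B_r\cap B_K)=|B_r\cap B_K|$, and (10) says that $|B_K\setminus B_r|\ge|K|$ for all $K\not\ni r$. By lemma 3.1(ii), the columns other than $\mathbf x_r$ remain independent on $\mathbb I\setminus B_r$. Hence $\mathbf y$ is a multiple of $\mathbf x_r$.

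Suppose that $B_r$ is not a fibre. Both alternatives of lemma 3.4 contradict (b), so $\mathbf y$ is a multiple of some $\mathbf x_t$. Then $B_t\subseteq B_r$, and (a) gives $t=r$.

Conversely, let the pattern be identifying. If $B_t\subseteq B_r$, then $\mathbf x_t$ is a multiple of $\mathbf x_r$, so $t=r$. This proves (a).

Suppose that $s(K)<d(B_r\cap B_K)$. Full column rank gives $s(K)\ge0$, so there is a box $F\subseteq B_r\cap B_K$ with $s(K)<d(F)$. By lemma 3.5 the set $K_0$ is non-empty, and (a) forces $K_0=\{r\}$ and $F=B_r$. The same lemma gives $\deg\Sigma_F=1$. Thus $r\in K$ and $B_r$ is a fibre, which proves (b). ∎

For $P=1$ every box is a fibre. Condition (b) then reduces to Hall's condition $|B_K\setminus B_r|\ge|K|$ for $K\not\ni r$, the generic form of the classical rank condition for zero restrictions [8]. For $P\ge2$ the rank-1 structure replaces the cardinality of $B_r\cap B_K$ by $d(B_r\cap B_K)$. On a box, the former is the product of the side lengths, while the latter grows only as their sum.

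### 3.3. Repeated, Nested and Unknown Supports

When supports are repeated or unknown, a permutation ambiguity must be allowed. Let $\mathfrak F$ be a family of boxes that contains $B_1,\dots,B_R$. It describes the supports allowed to a competitor, and $\mathbb I\in\mathfrak F$ means that no zeros are imposed. We call the pattern *$\mathfrak F$-identifying* if, generically, $\mathbf X$ has full column rank and every rank-1 vector of $\mathrm{Col}(\mathbf X)$ supported in a box of $\mathfrak F$ is a multiple of a column.

**Proposition 3.7.** *Consider the condition*

$$s(K)\ge d(B\cap B_K)\quad\text{for all }B\in\mathfrak F\text{ and all non-empty }K\subseteq[R]. \tag{11}$$

*(i) If (11) holds, the pattern is $\mathfrak F$-identifying.*

*(ii) If the pattern is $\mathfrak F$-identifying, then (11) holds with its right-hand side decreased by one.*

*(iii) Suppose that no box of $\mathfrak F$ strictly contains a box $B_r$, and that no $B_r$ is a fibre or has shape $2\times m$. Then the pattern is $\mathfrak F$-identifying if and only if (11) holds.*

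**Proof.** Under (11), lemma 3.1(ii) gives full column rank, and both alternatives of lemma 3.4 are excluded. This proves (i).

Let the pattern be $\mathfrak F$-identifying and suppose that $s(K)<d(B\cap B_K)$ for some $B\in\mathfrak F$. As $s(K)\ge0$, there is a box $F\subseteq B\cap B_K$ with $d(F)=d(B\cap B_K)$. Lemma 3.5 gives $s(K)=d(F)-1$, which proves (ii).

Under the assumptions of (iii), every $t$ in the non-empty set $K_0$ satisfies $B_t=F=B$. Lemma 3.5 then gives $\deg\Sigma_F\le|F|-d(F)+1$. So $B_t$ is a fibre or has shape $2\times m$, a contradiction. ∎

Both propositions yield uniqueness of the whole CPD when the free entries are generic and $\mathbf Z$ has full column rank. In that case $\mathbf T^{[P]}$ and $\mathcal T$ have rank $R$. In any decomposition with $R$ terms, the columns of $\widehat{\mathbf X}$ form a basis of $\mathrm{Col}(\mathbf X)$. If their supports are admissible, they agree with the columns of $\mathbf X$ up to scaling and permutation, and $\mathbf X\mathbf Z^T=\widehat{\mathbf X}\widehat{\mathbf Z}^T$ determines the remaining factors.

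In particular, if $s(K)\ge d(B_K)$ for all non-empty $K$, such a CPD is essentially unique even when the zeros are unknown. For factors without zeros this condition becomes

$$R\le\prod_{n=1}^PI_n-\sum_{n=1}^P(I_n-1)-1,$$

which is the bound of [2, Proposition 8.1].

## 4. Computation of CPDs with Patterned Matrix Factors

Assume that $\mathbf X$ and $\mathbf Z$ have full column rank. Let the columns of $\mathbf U$ be a basis of $\mathrm{Col}(\mathbf T^{[P]})$, and let the columns of $\mathbf E^{(r)}$ be the unit vectors of the positions in $B_r$. The method of [14, Section 4.2] seeks $\mathbf x_r$ from

$$\left[\mathbf U,\ -\mathbf E^{(r)}\right]\begin{bmatrix}\mathbf m\\ \mathbf z\end{bmatrix}=\mathbf 0, \tag{12}$$

where $\mathbf z$ is a Kronecker product. Proposition 3.6 states exactly when these $R$ problems generically have unique solutions up to scale. In [14] the constraint on $\mathbf z$ is then dropped. The next elementary proposition describes the effect. Its second part applies the triangularity argument of [14] to the relaxed system.

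**Proposition 4.1.** *Assume that $\mathbf X$ and $\mathbf Z$ have full column rank, and put*

$$\nu_r=\max_{K\subseteq[R]\setminus\{r\}}\left(|K|-|B_K\setminus B_r|\right)\ge0.$$

*(i) Generically, the kernel of the matrix in (12) has dimension $1+\nu_r$.*

*(ii) Suppose that, for some ordering of the positions and columns, $\min B_t$ and $\max B_t$ increase strictly with $t$. Then the kernel has dimension one whenever each $\mathbf x_t$ is non-zero at $\min B_t$ and $\max B_t$.*

**Proof.** The kernel is isomorphic to $\mathrm{Col}(\mathbf X)\cap\mathbb C^{B_r}$. Its dimension is $R$ minus the rank of the rows of $\mathbf X$ outside $B_r$. By lemma 3.1(ii) and Hall's theorem, this rank is generically the largest number of sets $B_t\setminus B_r$, $t\ne r$, that have distinct representatives. By the deficiency form of Hall's theorem [9], that number is $R-1-\nu_r$. This proves (i).

For (ii), let $\mathbf y=\sum_tc_t\mathbf x_t\ne\mathbf 0$ be supported in $B_r$. Let $t$ and $u$ be the least and greatest indices with non-zero coefficients. Then $\mathbf y$ is non-zero at $\min B_t$ and at $\max B_u$. Hence $t\ge r\ge u$, and $\mathbf y$ is a multiple of $\mathbf x_r$. ∎

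So nothing is lost by the relaxation under the staircase condition, and every staircase pattern satisfies the conditions of proposition 3.6. On the other hand, the kernel always has dimension at least $R+|B_r|-|\mathbb I|$. The staircase condition therefore forces

$$R\le|\mathbb I|-\max_r|B_r|+1. \tag{13}$$

Generically, the relaxed system identifies column $r$ exactly when $\nu_r=0$. By comparison, if $B_r$ is not a fibre, the inequalities (10) with $K\ni r$ are equivalent to

$$\nu_r\le|B_r|-d(B_r)-1. \tag{14}$$

Subsection 5.2 gives identifying patterns that attain equality in (14).

## 5. Examples

### 5.1. Banded Matrix Factors

Let $P=2$ and $R=5$, and let $x$ mark a free entry in

$$\mathbf A^{(1)}=\begin{bmatrix}x&0&0&x&x\\x&x&x&x&x\\0&x&x&x&x\end{bmatrix},\qquad\mathbf A^{(2)}=\begin{bmatrix}x&x&0&x&0\\x&x&x&0&0\\x&0&x&0&x\end{bmatrix}.$$

No box contains another. The values $d(B_r)$ are $4,3,3,3,3$, and $B_4$ and $B_5$ are fibres. Counting positions gives $s(K)\ge4$ for all non-empty $K$, with two groups of exceptions:

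- For $K=\{2\},\{3\},\{2,4\},\{3,5\}$ we have $s(K)=3$. Here $B_K$ does not contain $B_1$, so $d(B_r\cap B_K)\le3$ for all $r$.
- For $K=\{4\},\{5\}$ we have $s(K)=2$. Here $B_K$ meets each other box in at most two positions.

By proposition 3.6 the pattern is identifying. It violates (13), so no permutation brings it into staircase form, and the relaxed system (12) fails to identify the first column. The rank also exceeds the bound $R\le4$ for factors of this size without zeros.

### 5.2. Cyclically Banded Matrix Factors

Identify $\mathbb I$ with the group $\mathbb Z_{I_1}\times\cdots\times\mathbb Z_{I_P}$ and put $Q=\prod_n\{0,\dots,w_n-1\}$. Translates of $Q$ describe bands of widths $w_n$ that may wrap around.

**Proposition 5.1.** *Let $P\ge2$ and $2\le w_n<I_n$ for all $n$. Let $B_r=b_r+Q$ with distinct offsets $b_1,\dots,b_R$. The pattern is identifying if and only if*

$$R\le\prod_{n=1}^PI_n-\sum_{n=1}^P(w_n-1)-1. \tag{15}$$

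**Proof.** No non-zero translation fixes $Q$. So the boxes are distinct and of equal size, and condition (a) of proposition 3.6 holds. No box is a fibre, so (b) is equivalent to $s(K)\ge d(Q)$ for all non-empty $K$. Taking $K=[R]$ shows that (15) is necessary. Conversely, (15) gives the required inequality whenever $B_K=\mathbb I$.

Suppose that $B_K\ne\mathbb I$. Put $A=\{b_t:t\in K\}$, and let $\Gamma\neq\mathbb I$ be the group of translations that fix $B_K=A+Q$. Kneser's theorem [15, Theorem 5.5] states that

$$|A+Q|\ge|A+\Gamma|+|Q+\Gamma|-|\Gamma|.$$

The set $Q$ contains $0$ and generates $\mathbb I$, so it meets $m\ge2$ cosets of $\Gamma$. Hence $s(K)\ge(m-1)|\Gamma|$.

If $\Gamma$ is trivial, this bound equals $|Q|-1>|Q|/2$. Otherwise $Q$ is not a union of cosets, and $(m-1)|\Gamma|\ge m|\Gamma|/2>|Q|/2$.

Finally, $\prod_nw_n\ge2\sum_n(w_n-1)$. For $P=2$ this is $(w_1-2)(w_2-2)\ge0$, and the general case follows by induction. Thus $s(K)>|Q|/2\ge d(Q)-1$, as required. ∎

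At equality in (15), the choice $K=[R]\setminus\{r\}$ shows that equality holds in (14). For $P=2$, $I_1=I_2=I\ge3$ and $w_1=w_2=I-1$, the exact bound (15) is $R\le I^2-2I+3$. By (13), the staircase condition requires $R\le2I$. For $I=10$ these bounds are $83$ and $20$.

## 6. Conclusion

We gave a necessary and sufficient condition on a zero pattern for any number of matrix factors with independent generic free entries to be identified, up to scaling, from the column space of their Khatri-Rao product. For repeated, nested and unknown supports we obtained conditions that differ by one unit, and an exact condition under the assumptions of proposition 3.7(iii).

We also showed that the Kronecker structure may be ignored under the staircase condition of [14], whereas for other patterns ignoring it can reduce the attainable rank from quadratic to linear in the dimension.

We have not closed the gap of one unit for nested or unknown supports. Other remaining problems are the treatment of dependent entries, as in Toeplitz and Hankel factors, and efficient computation when the relaxed system fails.

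## References

[1] A. Anandkumar, D. Hsu, M. Janzamin and S. Kakade, *When are Overcomplete Topic Models Identifiable? Uniqueness of Tensor Tucker Decompositions with Structured Sparsity*, J. Mach. Learn. Res., 16(2015), pp. 2643–2694.

[2] C. Bocci, L. Chiantini and G. Ottaviani, *Refined Methods for the Identifiability of Tensors*, Ann. Mat. Pura Appl., 193(2014), pp. 1691–1702; numbering as in arXiv:1303.6915.

[3] L. Chiantini and C. Ciliberto, *Weakly Defective Varieties*, Trans. Amer. Math. Soc., 354(2002), pp. 151–178.

[4] I. Domanov and L. De Lathauwer, *Generic Uniqueness of a Structured Matrix Factorization and Applications in Blind Source Separation*, IEEE J. Sel. Topics Signal Process., 10(2016), pp. 701–711.

[5] J. Harris, *Algebraic Geometry: A First Course*, Springer, 1992.

[6] T. Jiang and N. D. Sidiropoulos, *Kruskal's Permutation Lemma and the Identification of CANDECOMP/PARAFAC and Bilinear Models with Constant Modulus Constraints*, IEEE Trans. Signal Process., 52(2004), pp. 2625–2636.

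[7] J. Y. Kaminski, A. Kanel-Belov and M. Teicher, *Trisecant Lemma for Non Equidimensional Varieties*, arXiv:0712.3878, 2007.

[8] T. C. Koopmans, H. Rubin and R. B. Leipnik, *Measuring the Equation Systems of Dynamic Economics*, in Statistical Inference in Dynamic Economic Models, Wiley, 1950.

[9] L. Lovász and M. D. Plummer, *Matching Theory*, North-Holland, 1986.

[10] B. Lovitz and F. Petrov, *A Generalization of Kruskal's Theorem on Tensor Decomposition*, Forum Math. Sigma, 11(2023), e27.

[11] D. Mirandola and G. Zémor, *Critical Pairs for the Product Singleton Bound*, IEEE Trans. Inform. Theory, 61(2015), pp. 4928–4937.

[12] R. Rado, *A Theorem on Independence Relations*, Quart. J. Math., 13(1942), pp. 83–89.

[13] K. Ranestad, A. Seigal and K. Wang, *A Real Generalized Trisecant Trichotomy*, arXiv:2409.01356, 2024.

[14] M. Sørensen and P. Comon, *Tensor Decompositions with Banded Matrix Factors*, Linear Algebra Appl., 438(2013), pp. 919–941.

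[15] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press, 2006.
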